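\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Example]{example}

\newcommand{\pre}{\preccurlyeq}
\newcommand{\STQ}{\oplus_{\mathrm{STQ}}}
\newcommand{\Fmin}{\ensuremath{(\mathrm{F}^{\oplus}_{\min})}}
\newcommand{\Frel}{\ensuremath{(\mathrm{F}^{\oplus}_{\pre})}}
\newcommand{\Parity}{\ensuremath{(\mathrm{PAR}^{\oplus}_{\pre})}}
\newcommand{\postulate}[2]{\par\medskip\noindent
  \makebox[0.14\linewidth][l]{#1}\parbox[t]{0.84\linewidth}{#2}\par\medskip}

\title{TeamQueue Factoring via Restriction to Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
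TeamQueue aggregators combine finitely many total preorders on a finite set into a single one. Chandler \& Booth, who use them to model iterated parallel belief contraction, have characterised them by a ``factoring'' property: in every set, the elements that are minimal for the output are those that are minimal for at least one of a suitable selection of the inputs. Their proof passes through an auxiliary postulate on tuples of alternatives. We prove the same theorem directly, in a few lines. The equations that define a TeamQueue aggregator are already instances of factoring, and every other non-trivial instance is obtained by intersecting one of these equations with a set. The only auxiliary fact is an elementary property of minima, which we also prove.
\end{abstract}

\section{Introduction}

In the theory of belief change that descends from \cite{AGM}, an agent's dispositions to revise are commonly represented by a total preorder (TPO) over possible worlds \cite{KM}. Several problems of iterated change then call for a way of merging a number of TPOs into one.

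Booth \& Chandler \cite{BC16,BC19} introduced ``TeamQueue'' aggregation of two TPOs in order to extend the Harper Identity to iterated change. They characterised it by means of three relational postulates \cite[Thm.~1]{BC16}, which they then recast as a ``trifurcation'' property of minimal sets \cite[Prop.~4]{BC16}.

Chandler \& Booth \cite{CB25} later allowed any finite number of inputs. This let them define the TPO that results from contracting by $A_1,\ldots,A_n$ in parallel as the aggregate of the TPOs that result from the $n$ separate contractions. Their central representation theorem \cite[Thm.~3]{CB25} says that the TeamQueue aggregators are exactly those with a ``factoring'' property that generalises trifurcation. It underlies their characterisation of parallel contraction operators, and it is quoted in their subsequent work on parallel revision \cite{CB25rev}.

This note gives a simpler proof of that theorem, with the same hypotheses and conclusion. The argument of \cite{CB25} reaches factoring by way of a relational postulate on $(n+1)$-tuples of alternatives, with a proof by contradiction at each of the two stages. We replace both stages with a single use of the distributive law, together with the familiar property of minima known as Arrow's choice axiom \cite{Arrow}.

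Section~\ref{sec:back} fixes notation and recalls that property. Section~\ref{sec:TQ} states the theorem, compares the two proofs, and covers the remaining characterisations of \cite{CB25}, by the relational postulate and of the synchronous aggregator. Section~\ref{sec:concl} concludes. The proofs are collected in the appendix and rely on no cited result.

\section{Background on total preorders}
\label{sec:back}

Let $W$ be a finite non-empty set. A TPO $\pre$ on $W$ is a complete and transitive relation, with strict part $\prec$ and symmetric part $\sim$. For $S\subseteq W$ we write
\[
\min(\pre,S)=\{x\in S\mid x\pre y\text{ for all }y\in S\}.
\]
The \emph{ordered partition} $\langle T_1,\ldots,T_m\rangle$ of $\pre$ lists its $\sim$-classes, or \emph{cells}, from lowest to highest. We call $R_i=T_i\cup\cdots\cup T_m$ its $i$th \emph{tail}, so that $T_i=\min(\pre,R_i)$.

Minima behave as follows under restriction to a subset:

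\begin{restatable}{lem}{Restriction}
\label{lem:restrict}
Let $\pre$ be a TPO on $W$ and let $S\subseteq R\subseteq W$. If $S\cap\min(\pre,R)$ is non-empty, then it equals $\min(\pre,S)$.
\end{restatable}

\noindent This is the classical observation that choice by a TPO satisfies Arrow's axiom \cite{Arrow}. In belief revision, it is the reason why revision by a TPO satisfies the two supplementary AGM postulates \cite{KM}.

\section{TeamQueue aggregation}
\label{sec:TQ}

A \emph{profile} is a tuple $\langle\pre_j\rangle_{j\in I}$ of TPOs on $W$, where $I=\{1,\ldots,n\}$ and $n\geq1$. An \emph{aggregator} $\oplus$ assigns to each profile a TPO on $W$, which we denote by $\pre_\oplus$. Postulates on $\oplus$ are required to hold at every profile.

\subsection{Construction}

The output is built one cell at a time. At each step, some of the inputs are consulted, and each of these contributes its lowest elements among those not yet placed.

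\begin{definition}[Chandler \& Booth \cite{CB25}]
\label{def:TQ}
An aggregator $\oplus$ is a \emph{TeamQueue aggregator} iff every profile admits a sequence $a(1),a(2),\ldots$ of non-empty subsets of $I$ for which the rule
\begin{equation}
\label{eq:TQ}
T_i=\bigcup_{j\in a(i)}\min(\pre_j,R_i),
\qquad\text{where } R_i=W\setminus\bigcup_{k<i}T_k,
\end{equation}
applied until $W$ is exhausted, generates the ordered partition of $\pre_\oplus$.
\end{definition}

\noindent We call $a$ a \emph{schedule}. It may depend on the profile. The \emph{synchronous} aggregator $\STQ$ is obtained by always taking $a(i)=I$.

Given $a$, the rule determines each cell from the earlier ones, and an ordered partition exhausts $W$ exactly at its last cell. So to say that $a$ generates an ordered partition $\langle T_1,\ldots,T_m\rangle$ is just to say that this partition satisfies \eqref{eq:TQ} for $i=1,\ldots,m$.

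\subsection{Characterisation}

The result to be proved is Theorem~3 of \cite{CB25}:

\begin{restatable}{thm}{Main}
\label{thm:main}
An aggregator $\oplus$ over the finite set $W$ is a TeamQueue aggregator iff it satisfies:
\postulate{\Fmin}{For every $S\subseteq W$ there is some $X\subseteq I$ with $\min(\pre_\oplus,S)=\bigcup_{j\in X}\min(\pre_j,S)$.}
\end{restatable}

\noindent Since $T_i=\min(\pre_\oplus,R_i)$, equation \eqref{eq:TQ} is the instance $S=R_i$ of \Fmin. The theorem therefore asserts that factoring holds on all sets as soon as it holds on the tails of the output. To obtain it for a non-empty $S$, we take the first cell that meets $S$ and intersect that cell's equation with $S$. The left side becomes $\min(\pre_\oplus,S)$. By Lemma~\ref{lem:restrict}, each term on the right either vanishes or becomes $\min(\pre_j,S)$.

\begin{example}
Take the profile of \cite[Ex.~2]{CB25}, namely $x\prec_1 w\sim_1 z\prec_1 y$ and $z\prec_2 y\prec_2 x\prec_2 w$. For $\STQ$, the first equation reads $\{x,z\}=\{x\}\cup\{z\}$. Intersecting it with $S=\{w,z\}$ gives $\{z\}=\varnothing\cup\{z\}$, so we take $X=\{2\}$. The first input does have to be dropped, since $\min(\pre_1,S)=\{w,z\}$.
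\end{example}

The only earlier proof of the $n$-ary theorem known to us is that of \cite{CB25}. It makes use of a further postulate, which can be put as follows:

\postulate{\Frel}{If $x_k\pre_k y$ for every $k\in I$, then there is some $j\in I$ such that $x_j\pre_\oplus y$ and, if $x_j\prec_j y$, also $x_j\prec_\oplus y$.}

\noindent That proof first shows by contradiction that the construction satisfies \Frel. It then derives \Fmin\ from \Frel\ by a second contradiction, for which it builds a tuple of $n$ witnesses, chosen in different ways for indices inside and outside a candidate set $X$. The present proof needs neither the postulate nor the witnesses, and it reads $X$ off the schedule.

For the passage from \Fmin\ to the construction, the idea of applying the postulate to the tails is Chandler \& Booth's. They define a largest possible schedule, run the construction with it, and match the two partitions by induction, proving two inclusions at each step. Our only change in this direction is to use the sets supplied by \Fmin\ as the schedule, so that \eqref{eq:TQ} holds from the outset.

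\subsection{Further properties}

The binary definition in \cite{BC16} additionally requires $a(1)=I$. Given the output partition, each $a(i)$ occurs in just one of the equations \eqref{eq:TQ}. So a schedule for that partition can be made to meet this requirement iff $\min(\pre_\oplus,W)=\bigcup_{j\in I}\min(\pre_j,W)$. With this condition added and $n=2$, Theorem~\ref{thm:main} becomes the trifurcation result \cite[Prop.~4]{BC16}.

Nothing is lost by bypassing \Frel. Its equivalence with factoring \cite[Prop.~2]{CB25} can be proved separately, and there too one can choose all the witnesses in the same way.

\begin{restatable}{prop}{Relational}
\label{prop:rel}
An aggregator satisfies \Fmin\ iff it satisfies \Frel.
\end{restatable}

\noindent Attention to the tails also accounts for the characterisation of $\STQ$ in \cite[Thm.~4]{CB25}, whose binary predecessor is \cite[Thm.~2]{BC16}. Each of its two postulates supplies one inclusion of the synchronous case of \eqref{eq:TQ}.

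\begin{restatable}{thm}{Synchronous}
\label{thm:stq}
An aggregator $\oplus$ equals $\STQ$ iff it satisfies \Fmin\ (equivalently, \Frel) and:
\postulate{\Parity}{Whenever $x\prec_\oplus y$ and $j\in I$, some $z$ has $z\sim_\oplus x$ and $z\prec_j y$.}
\end{restatable}

\section{Concluding comments}
\label{sec:concl}

The TeamQueue construction and the factoring postulate impose the same equation, the former on the at most $|W|$ tails of the output and the latter on all subsets of $W$. Restriction to a subset takes us from the one to the other.

The proof also tells us slightly more than Theorem~\ref{thm:main} states. For non-empty $S$, the set $X$ can be chosen among the inputs consulted at the first step that places an element of $S$. In particular, if a schedule never consults more than $k$ inputs at once, then every minimal set of the output is a union of at most $k$ of the corresponding minimal sets of the inputs.

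\section*{Appendix: proofs}

The first two proofs make up the whole argument for the main theorem. Throughout, we fix a profile and write $T_1,\ldots,T_m$ for the cells of $\pre_\oplus$ and $R_1,\ldots,R_m$ for its tails.

\Restriction*

\begin{proof}
Pick $z\in S\cap\min(\pre,R)$. As $z$ is minimal in both $R$ and $S$, each of the two sets equals $\{x\in S\mid x\pre z\}$, by transitivity.
\end{proof}

\Main*

\begin{proof}
From \Fmin\ to the construction: For $i\leq m$ we have $T_i=\min(\pre_\oplus,R_i)$, so \Fmin\ applied to $R_i$ gives a set $a(i)\subseteq I$ that satisfies \eqref{eq:TQ}. It is non-empty because $T_i$ is. The terms with $i>m$ are never used and can be set to $I$.

From the construction to \Fmin: If $S=\varnothing$, take $X=\varnothing$. Otherwise let $T_i$ be the first cell that meets $S$. Then $S\subseteq R_i$ and, by \eqref{eq:TQ},
\[
\min(\pre_\oplus,S)\;=\;S\cap T_i\;=\;\bigcup_{j\in a(i)}\bigl(S\cap\min(\pre_j,R_i)\bigr).
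\]
Let $X$ consist of those $j\in a(i)$ whose term in this union is non-empty. By Lemma~\ref{lem:restrict}, each such term equals $\min(\pre_j,S)$.
\end{proof}

\Relational*

\begin{proof}
From \Fmin\ to \Frel: Let $x_k\pre_k y$ for every $k$. If $x_j\prec_\oplus y$ for some $j$, that index serves. Otherwise $y$ is $\pre_\oplus$-minimal in $S=\{y,x_1,\ldots,x_n\}$, and \Fmin\ gives a $j$ with $y\in\min(\pre_j,S)\subseteq\min(\pre_\oplus,S)$. Then $x_j\prec_j y$ fails. Moreover, $x_j\pre_j y$ places $x_j$ in $\min(\pre_j,S)$, whence $x_j\pre_\oplus y$.

From \Frel\ to \Fmin: We may assume $S\neq\varnothing$. For each $k\in I$, let $x_k$ be a $\pre_\oplus$-greatest element of $\min(\pre_k,S)$. Take any $y\in\min(\pre_\oplus,S)$. Then $x_k\pre_k y$ for every $k$, so \Frel\ supplies an index $j$. Since $x_j\prec_\oplus y$ fails, so does $x_j\prec_j y$, and hence $y\in\min(\pre_j,S)$. Since $x_j\pre_\oplus y$, the choice of $x_j$ gives $\min(\pre_j,S)\subseteq\min(\pre_\oplus,S)$. The indices obtained as $y$ varies form the required $X$.
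\end{proof}

\Synchronous*

\begin{proof}
Put $U_i=\bigcup_{j\in I}\min(\pre_j,R_i)$. By \eqref{eq:TQ}, $\oplus$ agrees with $\STQ$ at the given profile iff $T_i=U_i$ for all $i\leq m$.

\Parity\ says that, for all $i$ and $j$, each $y\in R_i\setminus T_i$ has some $z\in T_i$ with $z\prec_j y$. If so, no such $y$ lies in $\min(\pre_j,R_i)$, and hence $U_i\subseteq T_i$. Conversely, if $U_i\subseteq T_i$, then any $z\in\min(\pre_j,R_i)$ is as required. So \Parity\ holds iff $U_i\subseteq T_i$ for all $i$.

Applying \Fmin\ to $R_i$ gives $T_i\subseteq U_i$, so the two postulates together force $\oplus=\STQ$. In the other direction, $\STQ$ satisfies \Fmin\ by Theorem~\ref{thm:main}, and it satisfies \Parity\ because $T_i=U_i$.
\end{proof}

\end{document}
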